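# The Feedback Complexity of Reinforcement Learning for Every Human Response Class

Claude

*Autonomous unpublished manuscript*

## Abstract

How many noisy good/bad answers must a human give before a reinforcement learning (RL) agent can solve a task? Kong and Yang (2022) bounded this number by the product of the eluder dimension and the log covering number of the class that models the human. Later general bounds have the same product form. We determine the answer, up to logarithmic factors, for **every** class. It is governed by the *noisy star number* $\mathfrak s$, the number of queries needed to tell a correct list of rewards from a list with exactly one error. Any $n$ state-action pairs can be labeled exactly with $O(\mathfrak s\log^4\mathfrak s\cdot\log n)$ queries, and $\mathfrak s$ queries are necessary in the worst case. The minimax feedback complexity of high-accuracy RL with horizon $H$ is therefore $\tilde\Theta(H\mathfrak s)$, where the environment enters only through the logarithm of a coverage coefficient. For convex classes we give a closed form for $\mathfrak s$. It is at most $\tilde O(\dim_E/\Delta^2)$ at noise margin $\Delta$, with no covering number. For non-convex classes the product can be necessary. The characterization extends to real-valued rewards and Bradley–Terry comparisons.

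## 1 Introduction

When a reward is learned from people (Christiano et al., 2017), their answers are usually more expensive than interaction with the environment. Kong and Yang (2022) proposed a model that counts the two costs separately. An agent explores without rewards and then asks a teacher about some of the state-action pairs it has seen. The teacher approves with a probability given by an unknown member of a class $\mathcal F$, and this probability is at least $\Delta$ away from $1/2$. They proved that $\tilde O(H\dim^2(\mathcal F)/\Delta^2)$ queries suffice in tabular MDPs and in linear MDPs with non-negative features. One factor of $\dim(\mathcal F)$ is the eluder dimension, and the other is a log covering number.

This leaves open how much feedback a given class requires. Both factors are infinite for thresholds, which binary search learns quickly. The star number of Hanneke and Yang (2015) explains that example, but it ignores the teacher's response probabilities and can be exponential in $d$ for a $d$-dimensional linear teacher. Measures that do use these probabilities leave a covering-number gap between their upper and lower bounds.

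We close the gap by showing that learning the rewards is almost as easy as proofreading them. Suppose that we are handed a short list of rewards with at most one error, and must decide whether it has an error. If this can always be done with $\mathfrak s$ queries, then all the rewards can be learned from scratch with $\tilde O(\mathfrak s)$ queries. Our contributions are as follows.

1. We characterize the worst-case query complexity of labeling a pool, up to logarithms, for every class (Theorem 1). On pools of size $n$, every class needs either $O(\log n)$ or $\tilde\Omega(n)$ queries.
2. We evaluate $\mathfrak s$ for all convex classes, which include crowds of annotators drawn from an arbitrary class (Theorem 2). The covering number disappears, so the dependence on dimension becomes linear.
3. We construct a non-convex class with eluder dimension and log-cardinality $O(d)$ that needs $\Omega(d^2)$ queries on $d^2$ items (Theorem 3). Thus the closed form does not extend to all classes.
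4. We prove nearly matching upper and lower bounds for online RL (Theorem 4). We also treat offline RL, black-box RL algorithms, real-valued rewards and comparisons.

### 1.1 Related Work

**Feedback-Efficient RL.** Wang, Liu and Jin (2023) reduce preference-based RL to standard RL, with a number of queries quadratic in the eluder dimension (Russo and Van Roy, 2013). Wu and Sun (2023) and Ji, He and Gu (2024) bound regret and queries together. Sekhari et al. (2023) study selective sampling with a noisy expert. Their query bound is the eluder dimension times the regret of a regression oracle, while their lower bound involves a scale-sensitive star number.

**Active Learning.** For binary classes under arbitrary bounded noise, Hanneke and Yang (2015) showed that the star number governs label complexity. For linear response models, linear dependence on dimension is known (Cesa-Bianchi et al., 2009). Our results contain both cases up to logarithms. For general regression classes, Foster, Rakhlin, Simchi-Levi and Xu (2021) and Zhu and Nowak (2022) pay a disagreement coefficient times an estimation term. Relating learning to verification goes back to the extended teaching dimension (Hegedűs, 1995), which is noiseless and loses a factor $\log|\mathcal F|$.

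We take the use of leave-one-out symmetry and abstaining weak learners from Kane et al. (2017). Hopkins et al. (2020) adapted it to noisy comparisons. We also use counting in the style of sample compression (Littlestone and Warmuth, 1986), and boosting (Freund, 1995).

**Testing and Decision Making.** Tests between convex sets of distributions need no entropy term (Birgé, 1983; Goldenshluger et al., 2015), and Theorem 2 builds on this idea. The decision-estimation coefficient (Foster, Kakade, Qian and Rakhlin, 2021) applies to much more general problems, and to each fixed pool separately. Its bounds leave an estimation gap, which Chen et al. (2024) narrow to a polynomial one for convex classes. We avoid this gap by considering the worst pool.

**Unsupervised Exploration for RL.** We use the exploration methods of Jin et al. (2020) and Mhammedi et al. (2023) without modification.

## 2 Preliminaries

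### 2.1 Episodic Markov Decision Process

An MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, an initial distribution, transition kernels, and rewards $r_h:\mathcal S\times\mathcal A\to\{0,1\}$. We write $d_h^\pi$ for the law of the state-action pair at step $h$ under a policy $\pi$, and $V^\pi(r)$ for the expected total reward. A policy is $\varepsilon$-optimal if $V^\pi(r)\ge\sup_{\pi'}V^{\pi'}(r)-\varepsilon$.

**Additional Notations.** For a binary vector $c$, let $c^{\oplus i}$ be $c$ with coordinate $i$ flipped. The squared Hellinger distance between Bernoulli laws is
$$D(p,q)=1-\sqrt{pq}-\sqrt{(1-p)(1-q)}\ \ge\ (p-q)^2/2 .$$
The eluder dimension $\dim_E(\mathcal F,\epsilon)$ is the largest length of a sequence $z_1,z_2,\dots$ with the following property: for some $\epsilon'\ge\epsilon$, each $z_i$ has witnesses $f,f'\in\mathcal F$ with $\sum_{j<i}(f-f')^2(z_j)\le\epsilon'^2$ and $|f-f'|(z_i)>\epsilon'$. All query bounds are worst-case budgets.

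## 3 Technical Overview

### 3.1 Phase 1: Unsupervised Exploration

The agent first collects reward-free trajectories that cover the reachable state-action pairs. Our query bound is logarithmic in the amount of data, so wasteful exploration costs little feedback.

### 3.2 Phase 2: Active Reward Learning

A known map $\psi_h$ assigns to each state-action pair either an *item* in a set $\mathcal Z$ or a publicly known reward, 0 or 1. The item is what the teacher sees. Taking $\psi_h$ to be the identity gives the model of Kong and Yang.

The agent may ask about any visited item $z$, repeatedly if it wishes. Each query at step $h$ returns an independent $\mathrm{Bernoulli}(f_h^*(z))$ answer. The reward of the item is $\mathbf 1\{f_h^*(z)>1/2\}$.

Given correctly labeled reference items, we could label a new item by appending it with a guessed label and checking the list. There are two obstacles.

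First, the checker is adaptive, so every new item might need its own run. We show that one run suffices. A run can query only a few items heavily, so it reveals little about which items were on its list. Its evidence must therefore also protect most items that were left off the list.

Second, this argument needs about $\mathfrak s$ reference items, and labeling them directly would cost $\mathfrak s/\Delta^2$. We instead build a sequence of labelers. Each uses twice as many references as its predecessor, has them labeled by that predecessor, and spends half as many queries per new item. Every level costs $\tilde O(\mathfrak s)$, and the last labeler needs no queries.

## 4 Pool-Based Active Reward Learning

We fix a step and drop the subscript $h$. The goal is to label every item of a finite pool $Z\subseteq\mathcal Z$. The class $\mathcal F\subseteq[0,1]^{\mathcal Z}$ and the margin $\Delta>0$ are known. Put $I(0)=[0,\frac12-\Delta]$ and $I(1)=[\frac12+\Delta,1]$.

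**Assumption 1 (Realizability).** $f^*\in\mathcal F$.

**Assumption 2 (Bounded Noise).** $f^*(z)\in I(0)\cup I(1)$ for all $z\in Z$.

Let $Q(n)$ be the least budget with which every pool of at most $n$ items can be labeled exactly, with probability at least $2/3$, under these assumptions.

A *claim* is a sequence of items $W=(z_1,\dots,z_m)$ together with labels $c\in\{0,1\}^m$. Its *cell* is
$$\mathcal F(W,c)=\{f\in\mathcal F: f(z_j)\in I(c_j)\text{ for all }j\}.$$
A *checker* for the claim is a randomized adaptive procedure that queries only items of $W$. It must accept with probability at least $2/3$ if $f^*\in\mathcal F(W,c)$. It must accept with probability at most $1/3$ if $f^*\in\mathcal F(W,c^{\oplus i})$ for some $i$. Nothing is required in any other case.

**Definition 1 (Noisy Star Number).** Fix a sufficiently large absolute integer $s_0$, and let $C_0=s_0^2$. The noisy star number $\mathfrak s$ is the least integer $s\ge1$ such that every claim on at most $C_0s^2$ items has a checker with at most $s$ queries. We write $\bar{\mathfrak s}=\mathfrak s\log^4(2\mathfrak s)$.

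**Definition 2 (Hellinger Star Number).** A *star* is a claim $(W,c)$ with functions $f_0\in\mathcal F(W,c)$ and $f_i\in\mathcal F(W,c^{\oplus i})$ for all $i\in[m]$. Let
$$\mathfrak h=\sup_{\text{stars},\,w}\Big(\sum_{i,j}w_iw_j\,D\big(f_0(z_j),f_i(z_j)\big)\Big)^{-1},$$
where $w$ ranges over distributions on $[m]$. If there is no star, let $\mathfrak h=1$.

We say that $\mathcal F$ has *convex cells* if $\{(f(z_j))_j:f\in\mathcal F(W,c)\}$ is convex for every claim. Every convex class has convex cells.

**Examples.**

- *Arbitrary bounded noise.* Take a binary class with star number $\mathsf{star}$, and let $\mathcal F$ contain every $f$ that agrees with one of its members with margin $\Delta$. The cells are boxes, and $\mathfrak h=\Theta(\mathsf{star}/\Delta^2)$. The diagonal terms give the upper bound, and the values $\frac12\pm\Delta$ attain it.
- *Linear teachers.* Let $f(z)=(1+\langle\theta,z\rangle)/2$, with $\theta$ in a convex subset of $\mathbb R^d$. The matrix with entries $\sqrt{w_iw_j}(f_i-f_0)(z_j)$ has rank at most $d$. After changing the signs of rows, its trace is at least $2\Delta$. Its squared Frobenius norm is thus at least $4\Delta^2/d$, so every star contributes at most $d/(2\Delta^2)$ to $\mathfrak h$.
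- *Crowds.* Suppose each query goes to a random annotator from an unknown population of members of $\mathcal F$. The response class then consists of mixtures over $\mathcal F$, and is convex whatever $\mathcal F$ is.

### 4.1 Algorithm

Let $s=\max\{\mathfrak s,s_0\}$ and set
$$B=s\lceil216\ln s\rceil,\quad L=\lfloor\log_2B\rfloor+1,\quad \eta=\frac1{50L},\quad m_t=800L^22^t,\quad k_t=\lfloor B/2^t\rfloor .$$
Then $k_L=0$ and $m_L=O(s\log^3s)$. Since $s_0$ is large, $m_L\le s^2\le C_0\mathfrak s^2$. By a majority vote over repeated runs, every claim on at most $m_L$ items has an *amplified checker* with $B$ queries and error at most $s^{-12}$.

The *level-$t$ experiment* on a claim $(W,c)$ with $2m_t$ items is as follows. Choose a uniformly random set $J$ of $m_t$ positions. Obtain $k_t$ answers at every position. Then run the amplified checker for the subclaim $(W_J,c_J)$. At each position, the checker receives the $k_t$ stored answers first and new answers afterwards.

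**Lemma 1 (A Check Transfers to Unchecked Items).** For every $t\in[L]$ and every such claim, there are randomized tests of the experiment's record, with passing probabilities $\phi_1,\dots,\phi_{2m_t}$, such that
$$\frac1{2m_t}\sum_i\mathbb E_f[1-\phi_i\mid i\notin J]\le\frac\eta2\qquad\text{for all }f\in\mathcal F(W,c),\tag{1}$$
$$\mathbb E_f[\phi_i\mid i\notin J]\le s^{-4}\qquad\text{for all }i\text{ and all }f\in\mathcal F(W,c^{\oplus i}).\tag{2}$$

A *labeler* takes an item, possibly queries it, and either outputs a label or abstains.

> **Algorithm 1: Weak Labeler**, for a distribution $w$ on $Z$
>
> Let $\Lambda_0(z)$ run the amplified checker for the one-item claim "$z$ has label 1". It outputs 1 on acceptance and 0 otherwise.
>
> For $t=1,\dots,L$:
> 1. Draw $8m_t$ independent candidates from $w$ and apply $\Lambda_{t-1}$ to each. Keep the first $2m_t-1$ that receive labels as references. If there are too few, return the labeler that always abstains.
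> 2. Reserve a uniformly random position $i^\circ\in[2m_t]$. Place the references, in order, in the other positions.
> 3. Draw $J$ uniformly among the $m_t$-sets that avoid $i^\circ$. With fresh answers, perform the part of the level-$t$ experiment that concerns the references. This is done once.
> 4. Define $\Lambda_t(z)$ as follows. Put $z$ in position $i^\circ$ and obtain $k_t$ fresh answers on it. For $b=0,1$, apply the test $\phi_{i^\circ}$ of the claim that gives $z$ the label $b$. Output the first label that passes, and abstain if neither does.
>
> Return $\Lambda_L$.

> **Algorithm 2: Active Reward Learning**, for a pool $Z$ of size $n$ and confidence $\delta$
>
> Repeat $T=\lceil4\ln(2n/\delta)\rceil$ times:
> 1. Let $v(z)$ be the number of votes recorded for $z$, and set $w(z)\propto2^{-v(z)}$.
> 2. Run Algorithm 1 and apply its labeler to every $z\in Z$. Record each output label as a vote.
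>
> Return the majority vote of each item.

### 4.2 Theoretical Guarantee

**Theorem 1.** Let $\mathcal F$ be any class with $\mathfrak s<\infty$. Under Assumptions 1 and 2, Algorithm 2 labels all $n$ items correctly with probability at least $1-\delta$, using
$$O\big(\mathfrak s\log^4(2\mathfrak s)\cdot\log(2n/\delta)\big)$$
queries. Conversely, if $\mathfrak s\ge2$, then some pool of fewer than $C_0\mathfrak s^2$ items requires $\mathfrak s$ queries for success probability $2/3$.

**Remark 1.** Finiteness is no restriction, because we may take the pool itself as the item space. Let $\mathfrak s_n$ be the largest noisy star number of a pool of at most $n$ items. Then, for every class and every $n$,
$$\mathfrak s_n-1\le Q(n)\le O\big(\mathfrak s_n\log^4(2\mathfrak s_n)\log(2n)\big).$$
The factor $\log n$ is needed for noiseless thresholds, where $\mathfrak s\le2$.

**Corollary 1.** For every class, either $Q(n)=O(\log n)$ or $Q(n)=\Omega(n/\log^3n)$.

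**Theorem 2.** Every class satisfies $\mathfrak h=O(\mathfrak s)$ and $\mathfrak h\le\max\{1,\,8\dim_E(\mathcal F,\Delta)/\Delta^2\}$. If $\mathcal F$ has convex cells, then also $\mathfrak s=O(\mathfrak h\log(2\mathfrak h))$.

**Theorem 3.** Let $\Delta=1/8$. For all large $d$ there is a class on $d^2$ items with $\ln|\mathcal F|\le2d$ and $\dim_E(\mathcal F,\epsilon)\le101d$ at every scale $\epsilon$, for which $Q(d^2)>d^2/3$. In particular, $\mathfrak h=O(d)$ while $\mathfrak s=\tilde\Omega(d^2)$.

**Proof Sketch.** In Theorem 1, a new item that $\Lambda_{t-1}$ would have labeled correctly is exchangeable with the references. By (1), each level therefore loses only an $\eta$ fraction of the pool. By (2), wrong labels are rare at every item, so we can boost using abstentions alone. Theorem 2 runs one betting game for each possible error and steers the queries towards the games that lag behind. Theorem 3 hides a single good item among many slightly biased bad ones.

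## 5 Online RL with Active Reward Learning

We now impose Assumptions 1 and 2 at each step $h$, on all items in the range of $\psi_h$. Let $\mathcal R_h$ be the set of reward functions that such teachers can induce, and let $N=\max_h|\mathcal R_h|$, which may be infinite.

### 5.1 Exploration Phase

**Assumption 3 (Coverage).** Exploration supplies a number $\kappa\ge1$ and a policy $\rho$, possibly a mixture, such that $d_h^\pi(E)\le\kappa\,d_h^\rho(E)+\varepsilon/(8H)$ for all $\pi$, $h$ and measurable $E$.

In any MDP with finitely many actions, the uniform policy gives $\kappa=|\mathcal A|^H$.

In tabular MDPs, Theorem 3.3 of Jin et al. (2020) gives, with high probability and polynomially many episodes, an occupancy ratio of at most $2|\mathcal S||\mathcal A|H$ on all states reachable with probability at least $\varepsilon/(8|\mathcal S|H)$. This is Assumption 3 with $\kappa=2|\mathcal S||\mathcal A|H$. The policy covers of Mhammedi et al. (2023) play the same role in low-rank MDPs with finitely many actions, without non-negative features.

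### 5.2 Reward Learning & Planning Phase

> **Algorithm 3: Reward Learning and Planning**
> 1. Collect $K$ independent trajectories with $\rho$.
> 2. At each step $h$, select at most $\min\{K,N\}$ visited items that separate every two members of $\mathcal R_h$ that differ on the data.
> 3. Label these items with Algorithm 2 at confidence $\delta/(2H)$, and choose a consistent $\hat r_h\in\mathcal R_h$.
> 4. Pass $\hat r$ to any method for RL with a known reward.

The selection in step 2 exists because each greedily added item refines a partition of $\mathcal R_h$. Step 4 uses no feedback.

### 5.3 Theoretical Guarantee

**Theorem 4.** Let $\mathcal F$ be any class with $\mathfrak s<\infty$.

(a) Under Assumption 3, Algorithm 3 with $K=\tilde O(\kappa H\mathfrak s/\varepsilon)$ makes
$$O\big(H\bar{\mathfrak s}\log(2H\min\{K,N\}/\delta)\big)$$
queries. With probability at least $1-\delta$, every policy that is $\varepsilon/2$-optimal for $\hat r$ is $\varepsilon$-optimal for $r$.

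(b) Suppose that $\mathfrak s\ge2$, $H\ge2$ and $\varepsilon\le1/(4C_0\mathfrak s^2)$. There is an MDP with known transitions, two actions, $O(\mathfrak s^2)$ states and $\kappa=4$ in which finding an $\varepsilon$-optimal policy with probability $5/6$ requires $\lfloor H/2\rfloor\mathfrak s/6$ queries.

**Remark 2.** The number $N$ is at most the sup-norm covering number of $\mathcal F$ at scale $\Delta/2$. For convex classes, part (a) thus recovers the $\varepsilon$-independent bound of Kong and Yang up to logarithms. When $\kappa$ is polynomial, it improves that bound to $\tilde O(H\dim_E/\Delta^2)$. The same trajectories serve $M$ tasks if $\delta$ is replaced by $\delta/M$.

**Proof Sketch.** An algorithm with few queries has few possible outputs. Theorem 1 therefore bounds the growth function of $\mathcal R_h$, which gives generalization. The lower bound embeds an independent copy of the hardest pool in every second step.

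## 6 Offline RL with Active Reward Learning

Applying Theorem 1 at each step, with confidence $\delta/H$, gives the following.

**Corollary 2.** All rewards in a dataset of $K$ trajectories can be recovered with probability at least $1-\delta$ from $O(H\bar{\mathfrak s}\log(2HK/\delta))$ queries. Any offline algorithm that reads the rewards in its dataset then keeps its guarantee, with failure probability increased by $\delta$.

No assumption on the data collection is needed for this step.

## 7 Conclusions and Discussions

For every response class, the feedback needed to learn a reward is, up to logarithms, the feedback needed to detect one wrong label. For convex classes this cost has an explicit formula.

The results have several limitations. They concern information only, and we do not give an efficient way to compute the tests of Lemma 1. Our queries are adaptive, whereas Kong and Yang use one batch. Optimality holds in the worst case over environments and at small $\varepsilon$. The logarithm in Theorem 4 is not small when $\kappa$ and $N$ are both exponential. Finally, we do not know whether the factor $\log^4\mathfrak s$ can be removed.

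## References

- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- N. Cesa-Bianchi, C. Gentile, F. Orabona. Robust bounds for classification via selective sampling. *ICML*, 2009.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.
- P. Christiano et al. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning. *COLT*, 2021.
- Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.
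- A. Goldenshluger, A. Juditsky, A. Nemirovski. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 2015.
- S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Noise-tolerant, reliable active classification with comparison queries. *COLT*, 2020.
- K. Ji, J. He, Q. Gu. Reinforcement learning from human feedback with active queries. arXiv:2402.09401, 2024.
- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.
- D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. *FOCS*, 2017.
- D. Kong, L. F. Yang. Provably feedback-efficient reinforcement learning via active reward learning. *NeurIPS*, 2022. arXiv:2304.08944.
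- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- Z. Mhammedi, A. Block, D. Foster, A. Rakhlin. Efficient model-free exploration in low-rank MDPs. arXiv:2307.03997, 2023.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- A. Sekhari, K. Sridharan, W. Sun, R. Wu. Selective sampling and imitation learning via online regression. arXiv:2307.04998, 2023.
- Y. Wang, Q. Liu, C. Jin. Is RLHF more difficult than standard RL? arXiv:2306.14111, 2023.
- R. Wu, W. Sun. Making RL with preference-based feedback efficient via randomization. arXiv:2310.14554, 2023.
- Y. Zhu, R. Nowak. Efficient active learning with abstention. *NeurIPS*, 2022.

---

**Road map for the appendices.** Appendices A to D prove Theorems 1 to 4, and Appendix E contains the extensions.

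We use the minimax theorem in the following form. Consider a family of continuous convex functions on a compact convex subset of Euclidean space. If every finite convex combination of them has minimum at most $v$, then at some point all of them are at most $v$. This follows from the case of a finite family by compactness.

## A Proof of Theorem 1

Numerical inequalities involving $s$ hold because $s\ge s_0$ and $\eta=\Theta(1/\log s)$.

### A.1 Proof of Lemma 1

Write $m=m_t$, $k=k_t$, $\mathcal F_0=\mathcal F(W,c)$ and $\mathcal F_i=\mathcal F(W,c^{\oplus i})$. If $\mathcal F_0$ is empty, take all tests to be zero. Otherwise, for $f_i\in\mathcal F_i$, define
$$\Psi(\phi;f_0,\dots,f_{2m})=\frac1{2m}\sum_{i=1}^{2m}\Big(\mathbb E_{f_0}[1-\phi_i\mid i\notin J]+2s^6\,\mathbb E_{f_i}[\phi_i\mid i\notin J]\Big),$$
omitting the second term when $\mathcal F_i$ is empty. A bound $\Psi\le\eta/2$ for all choices of the functions implies (1). It also implies (2), because $m\le s^2$.

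The record $\omega$ consists of $J$, the answers, and the checker's queries and verdict. It takes finitely many values, and $\Psi$ is affine in $\phi$. By minimax, it suffices to bound the average of $\Psi$ when each $f_i$ is drawn from a given finitely supported prior $\mu_i$. The tests may depend on these priors.

**The tests.** We have $\Pr_f(\omega\mid J)=\chi(\omega)\ell_f(\omega)$. Here $\ell_f$ is the product of the Bernoulli likelihoods of the answers, each counted once, and $\chi$ does not depend on $f$. Let $\ell_i=\int\ell_f\,d\mu_i(f)$, with $\ell_i=0$ if $\mathcal F_i$ is empty. Let $P_i$ be the law of the experiment under $\mu_i$. Define
$$G=\{i:\ell_i\le s^{-8}\ell_0\},\qquad\phi_i=\mathbf 1\{i\in G\}.$$
Summing over records gives
$$P_i(i\in G\mid J)\le s^{-8}.\tag{3}$$

**Checked positions belong to $G$.** Fix $J$ and $i\in J$. Under $P_0$ the subclaim is correct, so the checker rejects with probability at most $s^{-12}$. Under $P_i$ it has exactly one error, so
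$$P_0(\text{accept},\,i\notin G\mid J)\le s^8P_i(\text{accept}\mid J)\le s^{-4}.$$
A union bound gives
$$P_0(J\not\subseteq G)\le m(s^{-12}+s^{-4})\le2s^{-2}.\tag{4}$$

**Most other positions belong to $G$.** Draw $f\sim\mu_0$ and an infinite stream of answers for each position in advance. Condition on these, which are independent of $J$. The set $G$ is now determined by the numbers $\nu_j$ of answers read from the streams.

We have $\nu_j=k$ unless the checker uses position $j$ at least $k+1>B/2^t$ times. Fewer than $2^t$ positions are used that often. Listing these positions with their counts shows that $G$ takes at most $M=(2mB+1)^{2^t}$ values. Since $2mB+1\le B^3$, we have $\log_2M\le3L2^t$.

A uniformly random half of the positions avoids a fixed set of size at least $u$ with probability at most $2^{-u}$. Hence
$$\mathbb E_0\big[|G^c|\,\mathbf 1\{J\subseteq G\}\big]\le\sum_{u\ge1}\min\{1,M2^{-u}\}\le\log_2M+2\le4L2^t=\frac{\eta m}4 .$$
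Together with (4), this gives
$$\frac1{2m}\sum_iP_0(i\notin G\mid i\notin J)=\frac1m\mathbb E_0|G^c\setminus J|\le\frac\eta4+2s^{-2}.$$
Adding (3), the average of $\Psi$ is at most $\eta/4+4s^{-2}\le\eta/2$. ∎

### A.2 Analysis of the Weak Labeler

**Lemma 2.** Algorithm 1 makes $O(s\log^4s)$ queries, and its output labeler makes none. This labeler abstains on $z\sim w$ with probability at most $1/10$. It mislabels any fixed $z\in Z$ with probability at most $1/100$. Both probabilities include the randomness of the construction.

*Proof.* Level $t$ costs at most $8m_tk_{t-1}+2m_tk_t+B=O(L^2B)$ queries. The total is $O(L^3B)=O(s\log^4s)$, and $k_L=0$.

Consider an ideal process in which wrongly labeled candidates are discarded in step 1, so that all references are correct. Fix the references, $i^\circ$ and an item $z$. The checker's run does not depend on $z$ or its guessed label. Steps 3 and 4 therefore produce exactly the level-$t$ experiment conditioned on $i^\circ\notin J$. By (2), the ideal $\Lambda_t$ mislabels $z$ with probability at most $s^{-4}$. The same bound holds for $\Lambda_0$.

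Each candidate is drawn independently of the labeler applied to it, and there are at most $16m_L\le16s^2$ candidates. The real and ideal processes thus coincide except with probability $16s^{-2}\le1/200$. This proves the bound on mislabeling.

For the ideal process, let $p_t(z)$ be the probability that $\Lambda_t$ labels $z$ correctly, given the construction through level $t$. Put $X_t=\mathbb E_{z\sim w}p_t(z)$, with $X_t=0$ after an early return.

Condition on the construction through level $t-1$, and suppose that $X_{t-1}\ge1/2$. By a Chernoff bound, step 1 finds enough references except with probability $e^{-m_t/2}$. Given that it does, the references are independent draws from
$$w'(z)=w(z)p_{t-1}(z)/X_{t-1}.$$
If the new item is also drawn from $w'$, then the whole sequence is i.i.d. and independent of $i^\circ$. By (1), the correct label passes with probability at least $1-\eta/2$. By (2), the wrong label passes with probability at most $s^{-4}$. Since $X_t\ge X_{t-1}\mathbb E_{z\sim w'}p_t(z)$,
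$$\mathbb E[X_t\mid\text{past}]\ge X_{t-1}(1-e^{-m_t/2})(1-\eta/2-s^{-4})\ge X_{t-1}-\eta .$$

Let $\tau$ be the first $t$ with $X_t<1/2$, or $L$ if there is none. Then $\mathbb E[1-X_\tau]\le s^{-12}+L\eta\le1/40$. Also $1-X_L\le2(1-X_\tau)$, so $\mathbb E[1-X_L]\le1/20$. Adding the coupling error proves the bound on abstention. ∎

### A.3 Completing the Proof

**Upper bound.** Let $\Phi=\sum_z2^{-v(z)}$, which is initially $n$. By Lemma 2, each round multiplies $\Phi$ by at most $0.55$ in conditional expectation. By Markov's inequality, some item ends with at most $T/2$ votes with probability at most
$$n(0.55\sqrt2)^T\le ne^{-T/4}\le\delta/2 .$$
In each round, a fixed item receives a wrong vote with conditional probability at most $1/100$. So some item receives at least $T/4$ wrong votes with probability at most $n2^T100^{-T/4}\le\delta/2$. Outside these two events, every majority is correct.

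**Lower bound.** By minimality of $\mathfrak s$, some claim on at most $C_0(\mathfrak s-1)^2$ items has no checker with $\mathfrak s-1$ queries. Any algorithm that labels its items gives a checker, which accepts exactly when the output equals the claim. ∎

**Proof of Corollary 1.** The upper bound used only that $s\ge s_0$ and that claims on $m_L\le C_1s\ln^3s$ items have checkers with $s$ queries, for an absolute constant $C_1\geq 1$. For large $n$, put $s=\lfloor n/(C_1\ln^3n)\rfloor\ge s_0$. If $Q(n)\le s$ for even one such $n$, then these checkers exist, and $Q(n')=O(\log n')$. Otherwise $Q(n)=\Omega(n/\log^3n)$. ∎

## B Proof of Theorem 2

For a star with weights $w$, write $D_{ij}=D(f_0(z_j),f_i(z_j))$ and $u=\sum_{i,j}w_iw_jD_{ij}$. Restricting a star to a subset of its positions gives a star.

### B.1 The Lower Bound on $\mathfrak s$

Draw $C_0\mathfrak s^2$ independent indices from $w$. For some outcome, their empirical distribution $\hat w$ satisfies
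$$\hat u:=\sum_{i,j}\hat w_i\hat w_jD_{ij}\le u+\frac1{C_0\mathfrak s^2}.$$
Keep the sampled positions $j$ with $\sum_i\hat w_iD_{ij}\le2\hat u$. They carry at least half of the mass. Let $w'$ be $\hat w$ conditioned on them. Then $\sum_iw'_iD_{ij}\le4\hat u$ for every kept $j$.

The claim on the kept positions has a checker with at most $\mathfrak s$ queries $j_1,j_2,\dots$. Fix a kept $i$, and halt the checker just before $\sum_tD_{ij_t}$ would exceed $1/72$. A query at $j$ has Hellinger affinity $1-D_{ij}$. By induction on the decision tree, the halted transcripts under $f_0$ and $f_i$ have affinity at least $1-1/72$. Their total variation distance is therefore at most $\sqrt{2/72}=1/6$.

The original checker accepts with probability at least $2/3$ under $f_0$ and at most $1/3$ under $f_i$. So it must be halted with probability at least $1/6$ under $f_0$, and $\mathbb E_{f_0}\sum_tD_{ij_t}\ge1/432$. Averaging over $i\sim w'$ gives $4\mathfrak s\hat u\ge1/432$. For $C_0\ge3456$ this implies $1/u\le3456\,\mathfrak s$.

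### B.2 Comparison with the Eluder Dimension

Take any $u'>u$, and draw $q=\lfloor\Delta^2/(4u')\rfloor+1$ independent indices $i_1,\dots,i_q$ from $w$. Call $a\in[q]$ good if
$$\sum_{b\ne a}(f_{i_a}-f_0)^2(z_{i_b})\le\Delta^2 .$$
The left side has mean at most $2u(q-1)\le\Delta^2/2$. So some outcome has at least $q/2$ good indices. Each satisfies $|f_{i_a}-f_0|(z_{i_a})\ge2\Delta$, so their items form an eluder sequence at scale $\Delta$. Hence $\dim_E(\mathcal F,\Delta)\ge\Delta^2/(8u')$. Now let $u'\downarrow u$.

### B.3 A Checker for Convex Cells

Fix a claim on $m$ items, with cells $\mathcal F_0$ and $\mathcal F_i$ as in Appendix A.1. If $\mathcal F_0$ is empty, reject. Let $A=\{i\in[m]:\mathcal F_i\ne\emptyset\}$, and accept if $A$ is empty. Given a distribution $w$ on $A$, let $\mathbb E_f$ denote expectation over a position $j\sim w$ and an answer $y\sim\mathrm{Bernoulli}(f(z_j))$.

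**Lemma 3.** For every $w$ there are functions $e_i(j,y)\in[1/4,4]$, $i\in A$, such that
$$\mathbb E_fe_i\le1\ \text{ for all }f\in\mathcal F_i,\qquad\sum_iw_i\,\mathbb E_{f_0}[1/e_i]\le1-\frac1{3\mathfrak h}\ \text{ for all }f_0\in\mathcal F_0 .$$

*Proof.* The range and the first condition define a compact convex set. The second expression is convex in $(e_i)$ and affine in $f_0$. By minimax and the convexity of $\mathcal F_0$, it suffices to treat a fixed $f_0$. Put
$$g_i=\inf_{f\in\mathcal F_i}\sum_jw_jD(f_0(z_j),f(z_j))\in[0,1].$$
By Definition 2, $\sum_iw_ig_i\ge1/\mathfrak h$.

For probability vectors $p$ and $q$, coordinatewise maximization gives
$$\max_{\|a\|_\infty\le1}\Big(\mathbb E_p(2a-a^2)-\mathbb E_q(2a+a^2)\Big)=\sum\frac{(p-q)^2}{p+q}\ge\sum(\sqrt p-\sqrt q)^2 .$$
By minimax and the convexity of $\mathcal F_i$, there is therefore a single $a_i$ with $\|a_i\|_\infty\le1$ such that
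$$\mathbb E_{f_0}(2a_i-a_i^2)-\theta_i\ge2g_i,\qquad\text{where }\theta_i=\sup_{f\in\mathcal F_i}\mathbb E_f(2a_i+a_i^2)\in[-1,3].$$
Set $e_i=\exp((2a_i-\theta_i)/4)\in[1/4,4]$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E_fe_i\le1$ on $\mathcal F_i$. It also gives $\mathbb E_{f_0}[1/e_i]\le e^{-g_i/2}\le1-g_i/3$. ∎

The checker keeps a wealth $E_i$ for each $i\in A$, initially 1. In each of $\lceil3\mathfrak h\ln(9m)\rceil$ steps, it sets $w_i\propto1/E_i$, queries a position $j\sim w$, and multiplies every $E_i$ by $e_i(j,y)$. It accepts if all final wealths are at least 3.

If $f^*\in\mathcal F_i$, then $E_i$ is a supermartingale, so the checker accepts with probability at most $1/3$. If $f^*\in\mathcal F_0$, then $\sum_i1/E_i$ contracts in expectation by the factor $1-1/(3\mathfrak h)$ at each step. Its final mean is at most $1/9$, so the checker rejects with probability at most $1/3$.

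Finally, $\lceil3\mathfrak h\ln(9C_0s^2)\rceil\le s$ holds for some $s=O(\mathfrak h\log(2\mathfrak h))$. ∎

## C Proof of Theorem 3

Let the items be $[n]$ with $n=d^2$. For $i\in[n]$ and $\sigma\in\{\pm1\}^n$, define
$$f_{i,\sigma}(i)=\frac34,\qquad f_{i,\sigma}(j)=\frac14+\frac{\sigma_j}{8\sqrt d}\quad(j\ne i).$$
For each $i$, draw $M=\lceil e^d\rceil$ independent uniform sign vectors, and put the corresponding functions in $\mathcal F$. Then $\ln|\mathcal F|\le2d$. We show that each of the other two properties holds with probability $1-o(1)$.

**Eluder dimension.** Let $g=\lceil25\ln d\rceil$. In an eluder sequence, the items are distinct, the unordered witness pairs are distinct, and $\epsilon'<1$. A sequence of length $100d+g^2$ thus gives a set $A$ of $100d$ items and $g^2$ pairs with $\sum_{j\in A}(f-f')^2(j)\le1$. The graph formed by these pairs contains a forest with $g$ edges. Along each edge, the two sign vectors differ on at most $16d+2\le|A|/4$ items of $A$.

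For a fixed forest, the products of signs along its edges are independent and uniform. By Hoeffding's inequality, a fixed set and forest have this property with probability at most $e^{-12.5dg}$. There are at most $n^{100d}e^{4dg}$ choices, so the union bound tends to zero. For large $d$ we have $100d+g^2\le101d$.

**Query lower bound.** Let $T=\lfloor d^2/3\rfloor$. Let $\bar f_i$ equal $3/4$ at $i$ and $1/4$ elsewhere. For a transcript of $T$ queries and answers, let $\ell_{i,\sigma}$ be the likelihood ratio of $f_{i,\sigma}$ to $\bar f_i$.

There are at most $(2n)^T$ transcripts. By Hoeffding's inequality, the following holds for every transcript and every $i$, except with probability $n(2n)^T\exp(-2\cdot10^{-4}e^{d/2})=o(1)$: the average of $\min\{\ell_{i,\sigma},e^{d/4}\}$ over the $M$ sampled vectors is at least its mean under uniform $\sigma$, minus $0.01$.

Fix a deterministic algorithm that makes $T$ queries and names the good item. Multiply this inequality by the probability of the transcript under $\bar f_i$, and sum over the transcripts on which the algorithm does not name $i$. Averaging over uniform $i$ gives
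$$\Pr_{\text{sampled }\sigma}(\text{error})\ge\Pr_{\text{uniform }\sigma}(\text{error})-\Pr_{\text{uniform }\sigma}(\ell_{i,\sigma}>e^{d/4})-0.01 .$$
Each answer has chi-square divergence at most $1/(12d)$ from its law under $\bar f_i$. Hence $\mathbb E_{f_{i,\sigma}}\ell_{i,\sigma}\le e^{d/36}$, and the second probability on the right is $o(1)$.

For uniform $\sigma$, couple the run with a run in which every item $j$ has mean $1/4+\sigma_j/(8\sqrt d)$. The latter run is independent of $i$, and the two agree until $i$ is queried. So the success probability is at most $(T+1)/n=1/3+o(1)$.

The average error over $\mathcal F$ therefore exceeds $1/2$ for every deterministic algorithm, and hence for every randomized one. The last sentence of the theorem follows from Theorems 1 and 2. ∎

## D Proof of Theorem 4

**Upper bound.** Let $\Pi_h(n)$ be the largest number of label patterns of $\mathcal R_h$ on $n$ points. Theorem 1 labels $n$ points with probability at least $1/2$ using $q=O(\bar{\mathfrak s}\log(4n))$ queries. For fixed internal randomness, the algorithm has at most $2^q$ possible outputs. Summing its success probability over one teacher per pattern gives $\Pi_h(n)\le2^{q+1}$.

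We use the following bound of Blumer et al. (1989). Given $K\ge8/\gamma$ independent correctly labeled samples, some consistent member of the class has error above $\gamma$ with probability at most $2\Pi_h(2K)2^{-\gamma K/2}$. For $\gamma=\varepsilon/(8H\kappa)$, this is at most $\delta/(2H)$ for some $K=\tilde O(\kappa H\mathfrak s/\varepsilon)$.

All calls to Algorithm 2 succeed with probability at least $1-\delta/2$, and then $\hat r_h=r_h$ on all the data. So with probability at least $1-\delta$, we have $d_h^\rho(\hat r_h\ne r_h)\le\gamma$ for all $h$. Assumption 3 gives $d_h^\pi(\hat r_h\ne r_h)\le\varepsilon/(4H)$ for every $\pi$. Thus $|V^\pi(\hat r)-V^\pi(r)|\le\varepsilon/4$ for every $\pi$, which proves (a).

**Lower bound.** Take the hard pool $z_1,\dots,z_m$ of Theorem 1, with $m<C_0\mathfrak s^2$. Build $G=\lfloor H/2\rfloor$ blocks of two steps, adding a zero-reward step if $H$ is odd. Each block starts at a uniformly random state $j\in[m]$ with public reward 0. One action leads to a state that shows $z_j$. The other leads to a public reward of 0 or 1, with equal probabilities. The uniform policy has $\kappa=4$.

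A policy that takes the worse action with conditional probability at least $1/2$, at some state of some block, loses at least $1/(4m)>\varepsilon$. So an $\varepsilon$-optimal policy reveals every label in every block.

Suppose that an algorithm succeeds with probability $5/6$ using $q$ queries. Take any finitely supported prior on teachers that satisfy Assumptions 1 and 2 on the pool, and draw the teachers of the blocks independently from it. Some block receives at most $q/G$ queries in expectation. Place the real teacher in that block, simulate everything else, and stop before exceeding $6q/G$ real queries. By Markov's inequality, this labels the pool with average success probability at least $2/3$.

There are finitely many deterministic labeling algorithms with this budget. By minimax, one mixture of them succeeds with probability at least $2/3$ for every teacher. Hence $6q/G\ge\mathfrak s$. ∎

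## E Extensions

### E.1 Beyond Coverage

Assumption 3 can be replaced by access to any RL algorithm, at the cost of a factor $H\log N$.

**Theorem 5.** Suppose that an algorithm which observes the true rewards of visited pairs finds an $\varepsilon$-optimal policy in $K_0$ episodes with probability $1-\delta_0$. Let $N<\infty$ and $R=\lfloor H\log_2N\rfloor+1$. Then $RK_0$ episodes and $O(RH\bar{\mathfrak s}\log(2RHK_0/\delta))$ queries give an $\varepsilon$-optimal policy with probability at least $1-\delta-R\delta_0$.

*Proof.* We use halving (Littlestone, 1988). Run the algorithm for at most $K_0$ episodes, giving it at step $h$ the majority reward among the surviving members of $\mathcal R_h$. Then label all visited items with Algorithm 2, at confidence $\delta/(RH)$ per step. If all the supplied rewards were right, return the policy. Otherwise delete the inconsistent functions and restart.

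When all labels are correct, every restart at least halves some surviving set, so there are at most $R$ runs. A run in which all supplied rewards are right coincides with a coupled run on the true rewards. Each run therefore has probability at most $\delta_0$ of having only right rewards and producing a bad policy. ∎

### E.2 Beyond Binary Reward and Bounded Noise

We now drop Assumption 2 and estimate $f^*$ itself. Fix $\alpha\in(0,1/2]$. An *interval claim* assigns a closed interval $I_j$ to each $z_j$. Let $\mathcal F_0$ contain the functions that satisfy all the intervals. Let $\mathcal F_i$ contain those that satisfy all but $I_i$ and have $\mathrm{dist}(f(z_i),I_i)\ge\alpha$. Define checkers as before. Let $\mathfrak s_\alpha$ be the least integer $s\ge\alpha^{-2}$ such that every interval claim on at most $C_0s^2$ items has a checker with $s$ queries.

**Theorem 6.** Let $\mathcal F$ be any class.

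(a) On any pool of $n$ items, $O(\mathfrak s_\alpha\log^4\mathfrak s_\alpha\cdot\log(2n/\delta))$ queries estimate $f^*$ with maximum error $O(\alpha\log\mathfrak s_\alpha)$, with probability at least $1-\delta$.

(b) If $\lceil\alpha^{-2}\rceil<\mathfrak s_\alpha<\infty$, then on some pool, maximum error below $\alpha/2$ with probability $2/3$ requires $\mathfrak s_\alpha$ queries.

(c) If $\mathcal F$ is convex, then $\mathfrak s_\alpha=\tilde O\big((1+\dim_E(\mathcal F,\alpha/2))/\alpha^2\big)$.

*Proof.* (a) The proof of Lemma 1 used only that $\mathcal F_0$, and $\mathcal F_i$ for $i\in J$, lie in the corresponding sets of the subclaim on $J$. So the lemma holds for interval claims, with $s=\max\{\mathfrak s_\alpha,s_0\}$.

Use the labels $b\in\alpha\mathbb Z\cap[0,1+\alpha]$, of which there are at most $s$. Call $b$ correct for $z$ at level $t$ if $|b-f^*(z)|\le(t+1)\alpha$. Let $\Lambda_0$ round the mean of $B$ answers. By Hoeffding's inequality, it errs with probability at most $s^{-12}$. At level $t$, a label $b$ stands for the interval $[b-t\alpha,b+t\alpha]$, and $\Lambda_t$ outputs the first label that passes.

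Suppose that the references are correct at level $t-1$. A label that is incorrect at level $t$ then puts $f^*$ in $\mathcal F_{i^\circ}$. By (2) and a union bound, $\Lambda_t$ errs with probability at most $s^{-3}$.

In the ideal process, the references are i.i.d. item-label pairs with item marginal $w'$. For the analysis, draw the new item together with an auxiliary label from this same law. By (1), that label passes with probability at least $1-\eta/2$.

Appendix A.2 therefore applies with $s^{-3}$ in place of $s^{-4}$, and with coupling error $16/s\le1/200$. By Appendix A.3, most votes at every item are correct at level $L$. Their median is within $(L+1)\alpha$ of $f^*(z)$.

(b) Such an estimator gives a checker, which accepts when every estimate is at distance less than $\alpha/2$ from its interval. The bound follows from the minimality of $\mathfrak s_\alpha$.

(c) Split each $\mathcal F_i$ into the two convex sets in which $f(z_i)$ lies above or below $I_i$. Appendix B.2 used only the gap $|f_i-f_0|(z_i)\ge2\Delta$, so it applies with $\Delta=\alpha/2$. Run the checker of Appendix B.3 for the upper sets and for the lower sets, each amplified to error $1/6$. Accept if both accept. ∎

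### E.3 Beyond Good/Bad Feedback

In the Bradley–Terry model, the teacher prefers $z$ to $z'$ with probability $\sigma(g(z)-g(z'))$. Here $\sigma$ is the logistic function, and $g$ belongs to a class of rewards bounded in absolute value by a constant $b$. Fix an anchor $z_0$ that is available in every pool. Comparisons with the anchor are queries to the function $f_g(z)=\sigma(g(z)-g(z_0))$.

Other comparisons save at most a constant factor, by von Neumann's coin trick. Compare each of $z$ and $z'$ with $z_0$ until exactly one of them wins. The winner is $z$ with probability $\sigma(g(z)-g(z'))$, and the expected cost is at most $2/\sigma(-2b)$. Truncation and a median over a constant number of runs turn this expected cost into a worst-case budget.

Since $\sigma$ is bi-Lipschitz on $[-2b,2b]$, Theorem 6(a) and (b) for the class $\{f_g\}$ also bound, from above and below, the number of comparisons needed to estimate $g-g(z_0)$ uniformly on a pool. This holds for every bounded reward class, with constants that depend only on $b$.
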